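\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\Ex{\mathsf{E}}
\def\Pr{\mathsf{Prob}}
\def\Xb{\mathbf{X}}
\def\dd{\,\mathrm{d}}
\def\SL{\mathcal{L}}
\def\me{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Optimal random quantisers in high dimension\\ for arbitrary radial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zador's theorem describes optimal $n$-point quantisers when $n$ grows and the dimension $d$ is fixed. For growing $d$, Pronzato and Zhigljavsky found the limiting distortion of the best random quantiser supported on one sphere, for targets whose norm concentrates. They also gave an equivalence theorem with which the optimum over all distributions can be computed numerically. We solve this optimisation problem asymptotically, for every exponent $s>0$ and with no concentration assumption. The minimum expected distortion is obtained with relative error $o(1/d)$ from one formula, valid when $n\geq(\log d)^2$ and $\log n=o(d^{3/2})$. The target enters only through its $s$-th moment and a scalar rate--distortion problem for the logarithm of its norm. We identify the optimal radial distribution, and show that it reduces asymptotically to one sphere exactly when a sub-Gaussian inequality holds. We also locate the sample sizes beyond which a sphere is outperformed by a normal distribution or by the uniform distribution in a ball.
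\end{abstract}

{\bf keywords:} random quantisation, distortion, spherical symmetry, rate--distortion function, extreme values

\section{Introduction}

Let $\mu$ be a spherically symmetric probability measure on $\RR^d$, let $U\sim\mu$ and $R=\|U\|$, and fix $s>0$. A random quantiser $\Xb_n$ consists of $n$ independent points with a common distribution $\PP$. Its expected distortion is $D_n(\PP)=\Ex\{d(U,\Xb_n)^s\}$, where $d(u,\Xb_n)$ is the distance from $u$ to the nearest point. We write $D_n^*=\inf_\PP D_n(\PP)$. When $\mu$ has a density $\varphi$, $d$ is fixed and $n\to\infty$, Zador's theory \cite{Zador,GL} prescribes a density proportional to $\varphi^{d/(d+s)}$ for $\PP$.

Pronzato and Zhigljavsky \cite{PZ} showed that this is a poor choice in high dimension. Their Theorem~3.1 characterises the optimal $\PP$ for bounded targets by a condition which they check numerically. Their Theorem~4.2 assumes that $R\to r$ in probability, with a bounded moment of order above $s$, and that $n^{1/d}\to\lambda\in[1,\infty]$. It states that, \emph{among uniform distributions on one sphere}, the best radius tends to $r\sqrt{1-\lambda^{-2}}$ and the best distortion to $(r/\lambda)^s$.

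We strengthen this result in three respects: the norm need not concentrate, the optimisation is over all $\PP$, and the relative error is $o(1/d)$. This precision matters because distortion scales roughly like $n^{-s/d}$, so that wasting half of the points changes it only by a factor $1+O(1/d)$. Let $c$ be the cosine of the angular radius of a spherical cap of measure $1/n$, and put $\tau=dc^2/(1-c^2)$. Theorem~\ref{T:main} states that
\[
D_n^*=\Ex\{R^s\}\,(1-c^2)^{s/2}\Big[1+\frac sd\big(\SL^*-\gamma+o(1)\big)\Big],
\]
where $\gamma$ is Euler's constant and
\[
\SL^*=\inf_Q\ \Ex\Big\{-\log\int e^{-\tau(Y-x)^2/2}\,Q(\mathrm dx)\Big\}.
\]
Here $Y$ is $\log R$ under the distribution reweighted by $R^s$, and $Q$ ranges over probability measures on $\RR$. Theorem~\ref{T:law} describes the optimal radial distribution and gives a closed-form asymptotic counterpart of the one-sphere test of \cite[Corollary~3.1]{PZ}. As applications we prove several statements that \cite{PZ} supports by computation only.

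For normal targets and for the sphere, the first-order limit of the distortion is classical \cite{Wyner,Sakrison}. Treating norm and direction separately is the idea of shape--gain coding \cite{Sakrison,HZ}. Refined expansions exist for sources with independent coordinates: see \cite{ZYW} for expected distortion on finite alphabets, and \cite{KV,ZTM} for the probability of excess distortion. Among spherically symmetric targets, only the normal ones have independent coordinates. Exact formulas for random codebooks and convex optimisation of their distribution appear in \cite{EF}, and variational conditions for Poisson designs in \cite{MZ}. The scalar problem above is itself well known (see Section~\ref{S:scalar}). We are not aware of an earlier reduction of $D_n^*$ to it.

Section~\ref{S:basic} collects basic properties. Section~\ref{S:extreme} gives an extreme-value estimate which is uniform over all mixtures of spheres. The main theorems are proved in Section~\ref{S:main} and applied to three targets in Section~\ref{S:examples}. Section~\ref{S:conclusion} concludes.

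\medskip
We write $X$ for a point with distribution $\PP$, $\PP_a$ for the uniform distribution on the centred sphere of radius $a$, and $\delta=(d-1)/2$. Limits are taken as $d\to\infty$, with $n$, $\mu$ and $\PP$ depending on $d$, and asymptotic inequalities are meant for $d$ large enough. The letter $C$ denotes positive constants independent of $d$, $n$ and $\PP$.

\section{Distortion, spherical caps and a scalar problem}\label{S:basic}

\subsection{The optimal distribution}

With $F=F(u,t)=\PP\{\|X-u\|\leq t\}$, we have
\begin{equation}\label{D}
D_n(\PP)=\int\!\!\int_0^\infty(1-F)^n\dd(t^s)\,\mu(\mathrm du).
\end{equation}
We first extend the equivalence theorem of \cite{PZ} to unbounded targets and add uniqueness. The polynomial argument used for uniqueness comes from the theory of spherical means; see \cite{AQ}.

\begin{proposition}\label{P:exist}
Let $n\geq2$ and $\Ex\{R^s\}<\infty$. Then $D_n$ has a unique minimiser $\PP^*$, which is spherically symmetric and compactly supported. It is characterised by
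\[
G(x):=\Ex\{\min(d(U,\Xb_{n-1}),\|U-x\|)^s\}\geq D_n(\PP)\quad\text{for all }x\in\RR^d.
\]
\end{proposition}

\begin{proof}
Let $\PP$ be a vague limit point of a minimising sequence. The mass of a closed ball is upper semicontinuous, so by Fatou's lemma \eqref{D} is at most $D_n^*<\infty$ at $\PP$. This forces $\PP$ to have mass one, and $\PP$ is a minimiser.

The derivative of \eqref{D} from $\PP$ towards the point mass at $x$ is $n[G(x)-D_n(\PP)]$. Indeed, the difference quotients of the integrand are bounded by $n$ for $t<\|u-x\|$ and by $n(1-F)^n$ otherwise. Hence the condition is necessary. It is sufficient because convexity gives $D_n(\PP')\geq D_n(\PP)+n[\int G\dd\PP'-D_n(\PP)]$.

The function $G$ is continuous and $\int G\dd\PP=D_n(\PP)$, so $G=D_n(\PP)$ on the support of a minimiser. If that support were unbounded, Fatou's lemma would give $D_{n-1}(\PP)\leq D_n(\PP)$, and thus $F\in\{0,1\}$ almost everywhere. Then $\|X-u\|$ would be constant for some $u$, a contradiction.

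Uniqueness is clear if $U=0$. Otherwise the support of $\mu$ contains a sphere. By strict convexity, two minimisers $\PP,\PP'$ have the same $F$ almost everywhere, so the polynomials $p_j(u)=\int\|u-x\|^{2j}(\PP-\PP')(\mathrm dx)$ vanish on that sphere. As $p_0=0$ and $\nabla^2p_j=2j(2j+d-2)p_{j-1}$, induction and the maximum principle give $p_j=0$ for all $j$. Summing $(-1)^jp_j/j!$ shows that the convolution of $\PP-\PP'$ with a Gaussian vanishes, whence $\PP=\PP'$. Symmetry follows from uniqueness.
\end{proof}

From now on $\PP$ is spherically symmetric.

\subsection{The parameters $c$ and $\tau$}

Unless stated otherwise, we assume that
\begin{equation}\label{range}
n\geq(\log d)^2,\qquad \log n=o(d^{3/2}).
\end{equation}
This allows sub-exponential, exponential and super-exponential growth. Let $T(z)=\Pr\{Z\geq z\}$, where $Z$ is one coordinate of a uniform point on the unit sphere. Define
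\[
T(c)=1/n,\qquad t_0=\sqrt{1-c^2},\qquad \tau=dc^2/t_0^2 .
\]
In the notation of \cite{PZ}, $c=1-2\kappa_{n,d}$.

\begin{lemma}\label{L:cap}
There are constants $b_d\sim(2\pi d)^{-1/2}$ such that, for $0<z<1$,
\begin{equation}\label{cap}
T(z)\leq b_d\frac{(1-z^2)^\delta}{z}\leq T(z)\Big(1+\frac{1-z^2}{2\delta z^2}\Big).
\end{equation}
Under \eqref{range} we have $\tau\to\infty$, $\tau=n^{o(1)}$, $\log\tau=o(\sqrt d)$, and
\begin{equation}\label{ctau}
n\,t_0^{d-1}\sim c\sqrt{2\pi d},\qquad c^2\sim1-n^{-2/d},\qquad\tau\sim d\,(n^{2/d}-1).
\end{equation}
\end{lemma}

\begin{proof}
The density of $Z$ is $2\delta b_d(1-z^2)^{\delta-1}$, and the derivative of $-(1-z^2)^\delta/z$ is $2\delta(1-z^2)^{\delta-1}[1+(1-z^2)/(2\delta z^2)]$. Integration gives \eqref{cap}. Since $\sqrt dZ$ is asymptotically normal and $n\to\infty$, we have $\tau\geq dc^2\to\infty$. The first relation in \eqref{ctau} follows.

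Put $A=\log(1+\tau/d)$, so that $c^2=1-e^{-A}$. That relation reads
\[
(2/d)\log n-A=[\log(2\pi dc^2)-A+o(1)]/d .
\]
Hence $A=o(\sqrt d)$, and the right-hand side is $o(\min(A,1))$. This proves the other two relations, and the bounds on $\tau$ follow from the last one.
\end{proof}

\subsection{The scalar problem}\label{S:scalar}

\begin{definition}
Let $\widetilde R$ have the size-biased distribution defined by $\Ex\{f(\widetilde R)\}=\Ex\{R^sf(R)\}/\Ex\{R^s\}$, and let $Y=\log\widetilde R$. For a measure $Q$ on $\RR$ of mass at most one, put
\[
q_Q(y)=\int e^{-\tau(y-x)^2/2}Q(\mathrm dx),\qquad \SL(Q)=-\Ex\{\log q_Q(Y)\},\qquad\SL^*=\inf_Q\SL(Q).
\]
We write $\SL_W$ and $\SL_W^*$ when $Y$ is replaced by a square-integrable variable $W$ and $\tau$ by $1$. The measure \emph{associated} with $\PP$ is the distribution of $\log(\|X\|/c)$ restricted to $\{X\neq0\}$.
\end{definition}

The value $\SL^*$ is the Lagrangian form, at slope $-\tau/2$, of the rate--distortion function of $Y$ for squared error \cite{Berger}. Minimising $\SL$ is also the maximum-likelihood problem for a normal location mixture. The following optimality condition is standard in both settings \cite{Berger,Lindsay}.

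\begin{lemma}\label{L:KKT}
A probability measure $Q$ minimises $\SL_W$ if and only if
\[
\Ex\{e^{-(W-x)^2/2}/q_Q(W)\}\leq1\quad\text{for all }x\in\RR.
\]
If $W$ has a density, there is at most one minimiser.
\end{lemma}

\begin{proof}
For necessity, differentiate towards the point mass at $x$, using monotone convergence. Sufficiency follows from $\Ex\{\log(q_{Q'}/q_Q)\}\leq\log\Ex\{q_{Q'}/q_Q\}$. By strict concavity of the logarithm, two minimisers satisfy $q_Q(W)=q_{Q'}(W)$ almost surely. If $W$ has a density, analyticity gives $q_Q=q_{Q'}$, and so $Q=Q'$.
\end{proof}

\section{Extreme values for mixtures of spheres}\label{S:extreme}

For a single sphere, the nearest point is the one making the smallest angle with $u$. For a mixture, radii and angles compete; this difficulty is pointed out in the last remark of the supplement to \cite{PZ}. We show that their joint effect is to replace $n$ by $n\,q_Q(\log\|u\|)$.

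Call a sequence $L=L_d$ \emph{admissible} if $L\geq\log\tau$ and
\[
\me_L:=L^{3/2}\tau^{-1/2}+L^2/d\to0 .
\]
For $\|u\|=r>0$, define
\[
\xi=d\log\frac{d(u,\Xb_n)}{rt_0},\qquad
H(r)=\frac ds\Big[\frac{\Ex\{\min(d(u,\Xb_n),r)^s\}}{(rt_0)^s}-1\Big].
\]
Because of the truncation at $r$, we always have
\begin{equation}\label{trivial}
H(r)\leq(d/s)\,[(1+\tau/d)^{s/2}-1]\leq C\tau^{1+s/2}.
\end{equation}

\begin{proposition}\label{P:point}
Let $L$ be admissible, let $Q$ be associated with $\PP$, and put $q=q_Q(\log r)$. The following statements hold uniformly in $\PP$ and $r$.
\begin{itemize}
\item[(i)] $H(r)\geq-\log(q+e^{-L})-\gamma-C\me_L$.
\item[(ii)] If $q\geq e^{-L}$, then $H(r)=-\log q-\gamma+O(\me_L)$ and $\Pr\{d(u,\Xb_{n-1})>r\}\leq\exp(-e^L)$.
\item[(iii)] Suppose instead that $\Xb_n$ is a fixed set, that $u$ is uniform on the sphere of radius $r$, and that $Q$ is formed from the empirical distribution of the norms in $\Xb_n$. Then (i) holds with $1$ in place of $\gamma$.
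\end{itemize}
\end{proposition}

\begin{proof}
By scaling, take $r=1$. For $t<1$, a uniform point of norm $\rho>0$ lies within distance $t$ of $u$ with probability $T(z)$, where $z=(1+\rho^2-t^2)/(2\rho)$. For $\rho=0$ this probability is zero. Put
\[
t=t_0e^{y/d},\qquad\rho=ce^x,\qquad\omega=d(e^{2y/d}-1)/\tau .
\]
Then $1-t^2=c^2(1-\omega)$. Using $1-z^2=t^2-(\rho-z)^2$, we obtain the identities
\begin{equation}\label{z}
z=\frac c2\big[e^x+(1-\omega)e^{-x}\big],\qquad
\frac{1-z^2}{1-c^2}=e^{2y/d}-\frac\tau d\Big(\sinh x+\frac\omega2e^{-x}\Big)^2 .
\end{equation}

Let $|y|\leq3L$, so that $\omega=O(L/\tau)$ and $t<1$. In the window $\tau x^2\leq4L$ we have $z/c=1+O(L/\tau)$ and $\sinh x+\omega e^{-x}/2=x+O(L/\tau)$. The second expression in \eqref{z} is therefore $1+[2y-\tau x^2+O(\me_L)]/d$. Applying \eqref{cap} at $z$ and at $c$ gives
\[
nT(z)=\exp\{y-\tau x^2/2+O(\me_L)\}.
\]
As a function of $x$, $z$ is convex, and its minimum is at $\frac12\log(1-\omega)=O(L/\tau)$, inside the window. Outside the window we thus have $nT(z)\leq\exp\{y-2L+O(\me_L)\}$. Averaging over $\rho$ shows that $F_y=F(u,t_0e^{y/d})$ satisfies
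\begin{equation}\label{nF}
e^{y-C\me_L}(q-e^{-2L})\leq nF_y\leq e^{y+C\me_L}(q+e^{-2L}),\qquad|y|\leq3L.
\end{equation}
For any $y\leq0$ and any $\rho$ we have $z\geq\sqrt{1-t^2}\geq c$, and \eqref{cap} yields
\begin{equation}\label{lowtail}
\Pr\{\xi\leq y\}\leq nF_y\leq C(t/t_0)^{d-1}\leq Ce^{y/2}.
\end{equation}

Now write
\begin{equation}\label{H}
H(1)=\int_0^{-d\log t_0}e^{sy/d}\,\Pr\{\xi>y\}\dd y-\int_{-\infty}^0e^{sy/d}\,\Pr\{\xi\leq y\}\dd y .
\end{equation}
By \eqref{lowtail}, the range $y<-3L$ contributes $O(1/\tau)$. On $|y|\leq3L$, replacing $e^{sy/d}$ by $1$ costs $O(L^2/d)$, and replacing $\Pr\{\xi>y\}=(1-F_y)^n$ by $e^{-nF_y}$ costs $O(L/n)$. All these errors are $O(\me_L)$. The distribution with survival function $\exp(-e^{y-\ell})$ has mean $\ell-\gamma$. For $-1\leq\ell\leq L+1$, clipping it to $[-3L,3L]$ changes the mean by $O(e^{-L})$.

Since the range $y>3L$ contributes a non-negative amount, the upper bound in \eqref{nF} proves (i). If $q\geq e^{-L}$, then \eqref{nF} gives $nF_y=qe^{y+O(\me_L)}$. In particular $(1-F_{3L})^{n-1}\leq\exp(-e^L)\leq e^{-\tau}$. As in \eqref{trivial}, the range $y>3L$ then contributes at most $C\tau^{1+s/2}e^{-\tau}$. This proves (ii).

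In case (iii), the union bound gives $\Pr\{\xi\leq y\}\leq\min(1,nF_y)$. We repeat the proof of (i) with the distribution function $\min(1,e^{y-\ell})$, whose mean is $\ell-1$.
\end{proof}

\section{Optimisation over all distributions}\label{S:main}

\subsection{The minimum distortion}

Our only assumption on the radial distribution is that, for some fixed $\eta>0$ and $M$,
\begin{equation}\label{moment}
0<\Ex\{R^{s+\eta}\}\leq M\,(\Ex\{R^s\})^{1+\eta/s}<\infty .
\end{equation}
It follows from the hypotheses of \cite[Theorem~4.2]{PZ}, and it allows atoms, singular parts and any dependence on $d$. Define the \emph{normalised loss} $\Lambda(\PP)$ by
\[
D_n(\PP)=\Ex\{R^s\}\,t_0^s\,\Big[1+\frac sd\big(\Lambda(\PP)-\gamma\big)\Big].
\]

\begin{theorem}\label{T:main}
Assume \eqref{range} and \eqref{moment}, and put $\me=(\log\tau)^{3/2}\tau^{-1/2}+(\log\tau)^2/d$. Then $\me\to0$, $0\leq\SL^*\leq\log\tau+1$, and
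\begin{equation}\label{main}
D_n^*=\Ex\{R^s\}\,(1-c^2)^{s/2}\Big[1+\frac sd\big(\SL^*-\gamma+O(\me)\big)\Big].
\end{equation}
Moreover, every deterministic $n$-point set has distortion at least
\[
D_n^*\,\Big[1-\frac sd\big(1-\gamma+O(\me)\big)\Big].
\]
The implied constants depend only on $s$, $\eta$ and $M$.
\end{theorem}

In the exponential regime, the relative error in \eqref{main} is $O((\log d)^{3/2}d^{-3/2})$.

\begin{proof}
Rescale so that $\Ex\{R^s\}=1$. Take $L=2\log\tau$, which is admissible by Lemma~\ref{L:cap}. We have $\Pr\{Y<-y\}\leq e^{-sy}$ and $\Pr\{Y>y\}\leq Me^{-\eta y}$. We can therefore choose $I=[-C_1\log\tau,C_1\log\tau]$ so that
\begin{equation}\label{tail}
\Ex\{(1+Y^2)\mathbf 1_{Y\notin I}\}\leq\tau^{-2-s/2}.
\end{equation}
Let $Q_0$ be the uniform distribution on $I$. Then
\begin{equation}\label{Q0}
q_{Q_0}(y)\geq1/\tau\ \text{ for }y\in I,\qquad -\log q_{Q_0}(y)\leq2\tau y^2\ \text{ for }y\notin I .
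\end{equation}
Thus $0\leq\SL^*\leq\SL(Q_0)\leq\log\tau+1$. By the definition of $\widetilde R$,
\begin{equation}\label{split}
\Lambda(\PP)=\gamma+\Ex\{H(\widetilde R)\}+\frac{d}{s\,t_0^s}\,\Ex\{(d(U,\Xb_n)^s-R^s)_+\}.
\end{equation}

\emph{Lower bound.} Let $\PP$ be arbitrary, with associated measure $Q$, and put
\[
Q'=(\tau Q+Q_0)/(\tau+1).
\]
On $I$ we have $q_Q+e^{-L}\leq(1+1/\tau)q_{Q'}$. Outside $I$ we have $q_Q+e^{-L}\leq2$ and $-\log q_{Q'}(y)\leq\log(\tau+1)+2\tau y^2$. Proposition~\ref{P:point}(i), \eqref{tail} and \eqref{split} now give
\begin{equation}\label{lower}
\Lambda(\PP)\geq-\Ex\{\log(q_Q(Y)+e^{-L})\}-C\me\geq\SL(Q')-C'\me\geq\SL^*-C'\me .
\end{equation}
For a deterministic set we use Proposition~\ref{P:point}(iii) instead, and lose $1-\gamma$.

\emph{Upper bound.} Let $Q$ be any probability measure on $\RR$. Let $\overline Q$ be its image under the projection onto $I$, so that $q_{\overline Q}\geq q_Q$ on $I$. Let $\PP$ have mass $1/\tau$ at the origin and associated measure
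\begin{equation}\label{construct}
Q_1=(1-2/\tau)\,\overline Q+Q_0/\tau .
\end{equation}
On $I$ we have $q_{Q_1}\geq e^{-L}$ and $q_{Q_1}\geq(1-2/\tau)q_Q$. Apply Proposition~\ref{P:point}(ii) when $Y\in I$, and \eqref{trivial} with \eqref{tail} otherwise. Since $-\log q_Q\geq0$, we get
\[
\gamma+\Ex\{H(\widetilde R)\}\leq\SL(Q)+C\me .
\]
The variable in the last term of \eqref{split} vanishes if some point of $\Xb_n$ is at the origin, and is always at most $(R+\tau^{C_1})^s$. That term is therefore at most $d\,\tau^Ce^{-n/\tau}$. This is $O(1/\tau)$, because $\tau=n^{o(1)}$ and $d\leq e^{\sqrt n}$. Hence
\begin{equation}\label{upper}
\Lambda(\PP)\leq\SL(Q)+C\me .
\end{equation}
Taking the infimum over $Q$ completes the proof.
\end{proof}

\subsection{The optimal radial distribution}

\begin{definition}
A sequence of distributions $\PP$ is \emph{efficient} if $D_n(\PP)=D_n^*\,[1+o(1/d)]$.
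\end{definition}

The exact optimum $\PP^*$ is efficient. By Theorem~\ref{T:main}, efficiency is equivalent to $\Lambda(\PP)-\SL^*\to0$.

\begin{theorem}\label{T:law}
Assume \eqref{range} and \eqref{moment}.
\begin{itemize}
\item[(i)] If $\PP$ is efficient, then $X$ and $\widetilde R$ can be coupled so that $\|X\|/(c\widetilde R)\to1$ in probability.
\end{itemize}
Suppose in addition that, for some constants $m_d$, $\sqrt\tau\,(Y-m_d)$ converges to a square-integrable $W$ in distribution and in second moment.
\begin{itemize}
\item[(ii)] We have $\SL^*\to\SL_W^*$. If $\PP$ is efficient, the distributions of $\sqrt\tau\,[\log(\|X\|/c)-m_d]$ are asymptotically tight, and each of their limit points minimises $\SL_W$.
\item[(iii)] There is an efficient sequence giving mass $1-o(1)$ to a single sphere if and only if
\begin{equation}\label{subG}
\Ex\{e^{\theta(W-\Ex W)}\}\leq e^{\theta^2/2}\quad\text{for all }\theta\in\RR .
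\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. If $\PP$ is efficient, \eqref{lower} gives $\SL(Q')-\SL^*\to0$. Also, $Q'-Q$ tends to zero in total variation.

(i) Let $A$ be a Borel set and $A^+$ its $\tau^{-1/4}$-neighbourhood. Fix $\theta\in(0,1)$ and put
\[
Q''=\frac{Q'+\theta\,Q'|_{A^+}}{1+\theta\,Q'(A^+)} .
\]
For $y\in A\cap I$, the complement of $A^+$ contributes at most $e^{-\sqrt\tau/2}$ to $q_{Q'}(y)$, whereas $q_{Q'}(y)\geq1/(2\tau^2)$. Therefore, uniformly in $A$,
\[
\SL^*\leq\SL(Q'')\leq\SL(Q')-\Pr\{Y\in A\}\log(1+\theta)+\theta\,Q'(A^+)+o(1).
\]
Divide by $\theta$, let $d\to\infty$, and then let $\theta\to0$. This gives $\sup_A[\Pr\{Y\in A\}-Q(A^+)]\to0$. Thus the mass of $\PP$ at the origin tends to zero, and so does the Prokhorov distance between the distributions of $Y$ and $\log(\|X\|/c)$. Strassen's theorem provides the coupling.

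(ii) We pass to the variable $\sqrt\tau(y-m_d)$, in which the kernel has $\tau=1$. For a fixed probability measure $Q$, the function $-\log q_Q$ is continuous and grows at most quadratically. Hence $\limsup\SL^*\leq\SL_W^*$.

Let $Q_\infty$ be a vague limit point of the rescaled measures $Q'$ of an efficient sequence. Along the corresponding subsequence, $q_{Q'}\to q_{Q_\infty}$ locally uniformly. Since $-\log q_{Q'}\geq0$, Fatou's lemma gives $\SL_W(Q_\infty)\leq\liminf\SL^*$ along it. So $Q_\infty$ is a minimiser and $\SL^*\to\SL_W^*$. A minimiser has mass one, since normalising it would otherwise decrease $\SL_W$. This proves tightness.

(iii) By Lemma~\ref{L:KKT}, the point mass at $x$ minimises $\SL_W$ if and only if $\Ex\{e^{\theta(W-x)}\}\leq e^{\theta^2/2}$ for all $\theta$. This forces $x=\Ex W$. Necessity of \eqref{subG} now follows from (ii). For sufficiency, apply \eqref{construct} and \eqref{upper} to the point mass at $m_d+\Ex W/\sqrt\tau$.
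\end{proof}

Keeping only the leading terms gives the following extension of \cite[Theorem~4.2]{PZ}.

\begin{corollary}\label{C:first}
Suppose that $R\to R_\infty$ in distribution, with $\Pr\{R_\infty>0\}>0$, and that $\sup_d\Ex\{R^{s+\eta}\}<\infty$. Let $n$ be any sequence with $n^{1/d}\to\lambda\in[1,\infty]$. Then $D_n^*$ and the smallest distortion of an $n$-point set both tend to $\lambda^{-s}\Ex\{R_\infty^s\}$. If \eqref{range} holds and $X\sim\PP^*$, then $\|X\|\to\sqrt{1-\lambda^{-2}}\,\widetilde R_\infty$ in distribution, where $\widetilde R_\infty$ is the size-biased version of $R_\infty$.
\end{corollary}

\begin{proof}
Under \eqref{range}, combine \eqref{ctau} with Theorems~\ref{T:main} and \ref{T:law}(i). Both distortions are non-increasing in $n$ and at most $\Ex\{R^s\}$. The remaining cases follow by comparison with $n=\lceil(\log d)^2\rceil$ and $n=d^d$.
\end{proof}

\section{Three examples}\label{S:examples}

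\subsection{$\mu$ has a smooth radial distribution}

When $Y$ is smooth on the scale $\tau^{-1/2}$, Shannon's lower bound \cite{Berger} for the scalar problem is asymptotically attained, and \eqref{main} becomes explicit.

\begin{corollary}\label{C:entropy}
Assume \eqref{range} and \eqref{moment}. If $Y$ has differential entropy $h(Y)$ and Fisher information $J(Y)=o(\tau)$, then
\[
D_n^*=\Ex\{R^s\}\left[\frac{d\,(1-n^{-2/d})\,e^{h(Y)-\gamma}}{n}\right]^{s/d}[1+o(1/d)].
\]
\end{corollary}

\begin{proof}
For a probability measure $Q$, the function $\sqrt{\tau/2\pi}\,q_Q$ is a density. Gibbs' inequality gives $\SL^*\geq h(Y)+\frac12\log(\tau/2\pi)$. Conversely, let $Q$ be the distribution of $Y+N$, with $N\sim\mathcal N(0,1/\tau)$ independent of $Y$. Jensen's inequality gives $\SL(Q)\leq h(Y+N)+\frac12\log(\tau/2\pi)$. By de Bruijn's identity and the decrease of Fisher information under convolution \cite{Stam}, $h(Y+N)-h(Y)\leq J(Y)/(2\tau)$.

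As $\SL^*=o(\sqrt d)$, the bracket in \eqref{main} equals $\exp\{s(\SL^*-\gamma+o(1))/d\}$. Finally, $t_0^d\sqrt{\tau/2\pi}\sim dc^2/n$ by \eqref{ctau}.
\end{proof}

For instance, let $U$ be a Student vector with $\nu>s$ degrees of freedom, that is, a $\mathcal N(0,\mathbf I_d/d)$ vector multiplied by an independent factor $(\nu/\chi^2_\nu)^{1/2}$. Its norm does not concentrate. Size-biasing preserves the independence of the two factors and replaces $\chi^2_\nu$ by $\chi^2_{\nu-s}$, so $J(Y)$ is bounded. Corollary~\ref{C:entropy} therefore applies in the whole range \eqref{range}. Under $\PP^*$, $\|X\|/c$ converges in distribution to $(\nu/\chi^2_{\nu-s})^{1/2}$.

\subsection{$\mu$ is normal}

In this section and the next, $\mu_a$ is the distribution of $aU$. Zador's distribution is $\mu_a$ with $a=\sqrt{1+s/d}$ for the target $\mathcal N(0,\mathbf I_d/d)$, and with $a=1$ for the uniform target in the unit ball. Let $n_2$ be the largest $n$ for which the best sphere $\PP_a$ is at least as good as every $\mu_a$. Let $n_3\geq n_2$ be the largest $n$ for which it is at least as good as Zador's distribution. These transitions are computed numerically in \cite[Section~3.3]{PZ}. We define them as last crossings, since we do not prove that each crossing is unique.

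The two targets can be prepared together. For the normal, put $\varsigma=(2d)^{-1/2}$ and let $W_0\sim\mathcal N(0,1)$. For the ball, put $\varsigma=1/d$ and let $-W_0$ be standard exponential. The densities of $\log R$ are, respectively,
\begin{equation}\label{dens}
(1+o(1))\sqrt{d/\pi}\;e^{-d(e^{2y}-1-2y)/2}\qquad\text{and}\qquad d\,e^{dy}\,\mathbf 1_{y\leq0}.
\end{equation}
In both cases $(\log R)/\varsigma$ and $Y/\varsigma$ converge to $W_0$ with all moments. Put $v=\tau\varsigma^2$ and $B=\{y:|y|\leq\varsigma\log^2d\}$, with the further restriction $y\leq0$ for the ball.

Assume that $\liminf n^{1/d}>1$ and $n\leq d^{2d}$, so that $d/C\leq\tau\leq Cd^5$ and $L=\log^5d$ is admissible. For any admissible $L$, \eqref{split} and Proposition~\ref{P:point} give
\begin{align}
\Lambda(\PP)&\geq-\Ex\{\log(q_Q(Y)+e^{-L})\}-o(1),\label{ex1}\\
\Lambda(\PP)&=-\Ex\{\mathbf 1_{Y\in B}\log q_Q(Y)\}+o(1)\quad\text{if }q_Q\geq e^{-L}\text{ on }B\text{ and }\Ex\{\|X\|^s\}\leq C.\label{ex2}
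\end{align}
To check \eqref{ex2}, note that $\Ex\{(1+R^s)\mathbf 1_{\log R\notin B}\}$ is smaller than any power of $1/d$. When $\log r\in B$, using the last point of $\Xb_n$ to bound the distance gives $\Ex\{(d(u,\Xb_n)^s-r^s)_+\}\leq\Ex\{(r+\|X\|)^s\}e^{-\tau}$.

\begin{lemma}\label{L:families}
For both targets, the following statements hold in this range of $n$.
\begin{itemize}
\item[(i)] Let $v\to v_\infty<\infty$, $W=\sqrt{v_\infty}\,W_0$ and $\sqrt\tau\log(a/c)\to z$. Then $\Lambda(\PP_a)\to\frac12\Ex\{(W-z)^2\}$ and $\Lambda(\mu_a)\to\SL_W(Q_z)$, where $Q_z$ is the distribution of $W+z$. Both limits are infinite if $z=\pm\infty$.
\item[(ii)] Let $v\to\infty$. Then $\inf_a\Lambda(\PP_a)\geq\min(v,L)/C-1$ for any admissible $L$. With $a=c$ for the normal and $a=1$ for the ball, $\Lambda(\mu_a)\leq\frac12\log v+C$. In particular, this $\mu_a$ is better than every sphere.
\end{itemize}
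\end{lemma}

\begin{proof}
(i) For finite $z$ the rescaled associated measures converge weakly. Hence $q_Q(w/\sqrt\tau)$ converges locally uniformly in $w$, and $-\log q_Q(y)\leq C(1+\tau y^2)$. Apply \eqref{ex2}. For infinite $z$, $q_Q(Y)\to0$ in probability; apply \eqref{ex1}.

(ii) We have $\Pr\{|Y-x|\geq\varsigma/C\}\geq1/2$ for every $x$, so \eqref{ex1} gives the first bound. Next, $q_Q(y)\geq e^{-1/2}Q([y-\tau^{-1/2},y])$. For the ball with $a=1$, we have $0\leq-d\log c\leq1/(2v)$, and \eqref{dens} gives $-\log q_Q(y)\leq\frac12\log v+C+d|y|$ on $B$. For the normal with $a/c\to1$, it gives
\begin{equation}\label{normalq}
-\log q_Q(y)\leq\tfrac12\log v+C\,[1+dy^2+d\log^2(a/c)],\qquad y\in B.
\end{equation}
Now use \eqref{ex2}. For the last assertion take $L=\log^5d$ and note that $\log v=O(\log d)$.
\end{proof}

Larger values of $n$ are handled by monotonicity. For every $n$ and $a$, $D_n(\PP_a)\geq\Ex\{|R-a|^s\}\geq d^{-s}/C$. A distribution with $\Lambda=O(d)$ at $n=d^{2d}$ has distortion $O(d^{-2s})$ there, and so beats every sphere for all $n\geq d^{2d}$. By the proof of Lemma~\ref{L:families}(ii), this applies to Zador's distribution for both targets. Thus $n_3\leq d^{2d}$.

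\begin{proposition}\label{P:normal}
Let $\mu=\mathcal N(0,\mathbf I_d/d)$ and $s>0$.
\begin{itemize}
\item[(i)] Let $n^{1/d}\to\lambda\in(1,\infty)$. The best sphere is efficient if and only if $\lambda\leq\sqrt3$. Under $\PP^*$,
\[
\sqrt{2d}\,\log(\|X\|/c)\to\mathcal N\big(0,(\lambda^2-3)_+/(\lambda^2-1)\big)\quad\text{in distribution}.
\]
The best scale $a$ in the family $\mu_a$ tends to $\sqrt{1-\lambda^{-2}}$.
\item[(ii)] $n_2^{1/d}\to\sqrt{1+2v_*}\approx2.018$, where $v_*$ is the positive root of $v^2=(1+v)\log(1+v)$.
\item[(iii)] $n_3^{1/d}\sim d^{1/6}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Here $v_\infty=(\lambda^2-1)/2$ and $W\sim\mathcal N(0,v_\infty)$. Lemma~\ref{L:KKT} shows that the unique minimiser of $\SL_W$ is $\mathcal N(0,(v_\infty-1)_+)$, and Theorem~\ref{T:law}(ii) gives the limit distribution. By Lemma~\ref{L:families}(i), the loss of the best sphere tends to $v_\infty/2$. This equals $\SL_W^*$ exactly when $v_\infty\leq1$. Moreover,
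\[
\SL_W(Q_z)=\frac12\log(1+v_\infty)+\frac{v_\infty+z^2}{2(1+v_\infty)},
\]
so the best scale satisfies $\sqrt\tau\log(a/c)\to0$.

(ii) The limiting loss of the best sphere minus that of the best $\mu_a$ is $f(v_\infty)/2$, where $f(v)=v^2/(1+v)-\log(1+v)$. As $f(0)=0$ and $f'(v)=(v^2+v-1)/(1+v)^2$, $f$ is negative on $(0,v_*)$ and positive afterwards. Sequences with $v\to\infty$ are covered by Lemma~\ref{L:families}(ii).

(iii) Let $n^{1/d}/d^{1/6}\to k\in(0,\infty]$, with $n\leq d^{2d}$. Then $\tau\geq d^{4/3}/C$, and $L=d^{2/5}$ is admissible. For Zador's distribution, $Q$ is the distribution of $\log R+\Delta$, where $\Delta=\frac12\log(1+s/d)+\frac12\log(1+d/\tau)$.

Suppose that $k<\infty$. Since $L/v\to\infty$, \eqref{ex1} and \eqref{ex2} show that the loss of the best sphere is equivalent to $v/2\sim k^2d^{1/3}/4$. Also $\Delta\sim d^{-1/3}/(2k^2)$. For $y\in B$, the points $x$ with $|x-y|>d^{-2/5}$ contribute at most $e^{-\sqrt d}$ to $q_Q(y)$. At the other points the density of $Q$ is $\exp\{-(1+o(1))d\Delta^2\}$, by \eqref{dens}. So by \eqref{ex2} the loss of Zador's distribution is equivalent to $d\Delta^2\sim d^{1/3}/(4k^4)$. The sphere wins for $k<1$ and loses for $k>1$.

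If $k=\infty$, the loss of Zador's distribution is $o(d^{1/3})$ by \eqref{normalq} and \eqref{ex2}. The sphere then loses by the first bound of Lemma~\ref{L:families}(ii).
\end{proof}

\subsection{$\mu$ is uniform in the unit ball}

\begin{proposition}\label{P:ball}
Let $\mu$ be uniform in the unit ball and $s>0$.
\begin{itemize}
\item[(i)] Let $\liminf n^{1/d}>1$ and $n^{2/d}/d\to v_\infty<\infty$. The best sphere is efficient if and only if $v_\infty=0$. The best radius $a$ in the family $\mu_a$ satisfies $a\sim\sqrt{1-n^{-2/d}}$.
\item[(ii)] Both $\log n_2$ and $\log n_3$ equal $\frac d2\log d+O(d)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{ctau}, $v\to v_\infty$. By Lemma~\ref{L:families}(i), the loss of the best sphere tends to $v_\infty/2$, the smallest value of $\SL_W$ over point masses. This equals $\SL_W^*$ exactly when \eqref{subG} holds. As $W_0$ has an exponential tail, that happens only for $v_\infty=0$. The same lemma shows that $\sqrt\tau\log(a/c)$ is bounded for the best $\mu_a$.

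(ii) Lemma~\ref{L:families}(ii) shows that $n_3^{2/d}/d$ is bounded. For the lower bound, let $W'$ be an independent copy of $W$. The function $z\mapsto\Ex\{e^{-(W-W'-z)^2/2}\}$ has a non-negative Fourier transform, so it is largest at $z=0$. From $-\log q\geq1-q$ we obtain
\[
\inf_z\SL_W(Q_z)\geq1-\Ex\{e^{-(W-W')^2/2}\}=v_\infty+O(v_\infty^2).
\]
This exceeds $v_\infty/2$ for some small $v_\infty>0$. Hence $n_2\geq\lfloor(v_\infty d)^{d/2}\rfloor$ for large $d$.
\end{proof}

The supplement to \cite{PZ} suggests, on numerical grounds, that $n_2$ grows exponentially for the normal target and super-exponentially for the ball. It also leaves open the limit of the best scale in both families when $n=2^d$. Propositions~\ref{P:normal} and \ref{P:ball} confirm both growth patterns, and show that the limit is $\sqrt3/2$ in both cases.

\section{Conclusions}\label{S:conclusion}

In high dimension, choosing a random quantiser amounts to fitting a normal location mixture of variance $1/\tau$ to the size-biased logarithm of $\|U\|$. A sphere is adequate when the fluctuations of that logarithm are sub-Gaussian at this scale. When they are much wider, the optimal radii follow the size-biased distribution of $\|U\|$, shrunk by the factor $\sqrt{1-n^{-2/d}}$.

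The expansion \eqref{main} is proved only in the range \eqref{range}. Efficiency is an asymptotic property, so our results do not decide when a sphere is exactly optimal for given $n$ and $d$. For deterministic quantisers, Theorem~\ref{T:main} limits the relative gain over $\PP^*$ to $s(1-\gamma+o(1))/d$; we have not determined whether any of this gain can be achieved.

\end{document}
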